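# Herding with Noisy Inconsistent Marginals: A Polynomial Constant for the 1/T Rate, with a Sharp Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

Herding with inconsistent marginals converges to their projection onto the marginal polytope at rate $C/T$, but general bounds on $C$ are exponential in the number of features. We show that when the marginals carry Gaussian noise, each moment of $C$ is polynomial in the dimension, the inverse noise level and the condition number of the polytope. Neither the algorithm nor the polytope is modified. The tail of $C$ is at most log-normal, and a construction shows that this is optimal up to an absolute constant in the exponent.

## 1. Introduction

Locally trained classifiers are a common source of information about the labels of an image, and the marginals they report rarely belong to any joint distribution. Chen, Gelfand, Fowlkes and Welling [6] proposed to reconcile them by herding [17]. They proved that the average features of the first $T$ pseudo-samples lie within $C/T$ of the Euclidean projection of the input onto the marginal polytope.

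Their proof obtains $C$ from the perceptron cycling theorem [5] and gives no estimate of it. The quantitative forms of that theorem have the dimension in the exponent [1, 9], including the recent ones of Czerwiński et al. [7] and Harks [8]. Small constants are known for targets well inside the polytope [2], but the projection of inconsistent marginals usually lies on the boundary. The boundary rates known for the related Frank–Wolfe iteration [18] depend on margins of the unknown solution, which can be arbitrarily small. Harvey and Samadi [9] obtain a nearly optimal constant, but with a different algorithm that works on an explicit list of all states.

How large is the constant for the inputs that herding is likely to receive? Classifier outputs are noisy, so we ask this in the sense of smoothed analysis [15]. Smoothed analyses of Frank–Wolfe methods have perturbed the points that generate the polytope [10, 13]. The closest result to ours is the polynomial bound of [10] on the constant of the $1/T$ rate in that model. In a graphical model, however, these points are fixed indicator vectors. We therefore perturb only the input marginals, in the spirit of the work of Beier and Vöcking [4] on linear objectives.

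We prove that the constant is then polynomial, for every polytope, in the dimension, the inverse noise level and a standard condition number. The guarantee holds for all $T$ at once, for any tie-breaking, and with additive errors in the maximization. We also determine how it depends on the failure probability. For tree-structured models and for binary planar boundary models, the resulting bound is polynomial in the size of the model.

## 2. Herding

Let $V=\{\psi(\mathbf y)\}\subset\mathbb R^d$ be the finite set of feature vectors, with $|V|\ge2$. Let $\mathcal M=\operatorname{conv}V$ be the marginal polytope and $D$ its diameter. We write $\mu\in\mathbb R^d$ for the input moments and $p=p(\mu)$ for their projection onto $\mathcal M$. Norms are Euclidean unless indicated otherwise.

Fix initial weights $w_0$ and a tolerance $\varepsilon\ge0$. A *run* of herding is a sequence $v_1,v_2,\ldots\in V$ such that

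$$\langle w_{t-1},v_t\rangle\ \ge\ \max_{v\in V}\langle w_{t-1},v\rangle-\varepsilon,\qquad w_t=w_{t-1}+\mu-v_t. \tag{1}$$

The algorithm of [6] is the case $\varepsilon=0$. Other step sizes reduce to (1) by rescaling. Put $B=\max\{D,\|w_0\|,\varepsilon/D\}$ and

$$C(\mu)=\sup_{\text{runs}}\ \sup_{T\ge1}\ T\,\Big\|\frac1T\sum_{t=1}^Tv_t-p(\mu)\Big\|.$$

For $\varepsilon=0$, the proof of Proposition 1 in [6] shows that $C(\mu)$ is finite.

The geometry enters through the facial distance [12], which equals the pyramidal width [11]:

$$\Phi=\min_E\ \operatorname{dist}\big(E,\operatorname{conv}(V\setminus E)\big).$$

The minimum is over the nonempty proper faces of $\mathcal M$. The condition number $\kappa=D/\Phi\ge1$ does not depend on $\mu$.

### 2.1. Herding with Noisy Marginals

Our main result is the following.

**Proposition 1.** *Let $\mu\sim\mathcal N(\mu_0,\sigma^2I)$, with $\mu_0\in\mathbb R^d$ arbitrary and $\sigma>0$. Put*

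$$C_0=220\,B\kappa^2d^2\,(1+D/\sigma).$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$C(\mu)\le C_0\exp\Big(2\sqrt{\log(4\kappa)\,\log(1/\delta)}\Big). \tag{2}$$

The proof is in Appendix B. The last factor grows more slowly than any power of $1/\delta$, so rare bad inputs do not spoil the averages.

**Corollary 2.** *For every integer $q\ge1$, $(\mathbb E\,C(\mu)^q)^{1/q}\le2C_0(4\kappa)^q$. In particular, $\mathbb E\,C(\mu)\le8\kappa C_0$.*

Noise orthogonal to the affine hull of $\mathcal M$ changes neither the runs nor the projection. The results therefore also hold for isotropic noise within the subspace that keeps each local marginal normalized. If one conditions on an event of probability $\pi$, such as nonnegativity, then (2) holds with $\pi\delta$ in place of $\delta$.

### 2.2. Herding near Small Faces

Proposition 1 rests on a deterministic bound. Its exponent counts only the directions in which $p$ is close to the boundary of its own face.

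**Proposition 3.** *Let $\mu$ be arbitrary, let $F$ be the smallest face containing $p$, and put $m=\dim F$. Let $0\le k\le m$ and $0<\rho\le1$. Suppose that $p$ is a convex combination of points of $V$ in which $m+1-k$ affinely independent points each have weight at least $\rho$. Then*

$$C(\mu)\le20\,B\kappa^2(4\kappa)^k/\rho. \tag{3}$$

*Without any hypothesis on the weights, (3) holds with $k=m$ and $\rho=1$.*

The proof is in Appendix A. No strict complementarity is needed: states outside $F$ may score as well against $\mu-p$ as the states in $F$. Each degenerate direction costs a factor $4\kappa$. Under noise, $k+1$ weights fall below $\rho$ with probability of order $\rho^{k+1}$, and balancing these two effects gives (2).

## 3. Application: Label Graphs

For indicator features, $\kappa$ is controlled by the coefficients of the inequalities that describe $\mathcal M$. The number of inequalities plays no role.

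**Corollary 4.** *Let $V\subseteq\{0,1\}^d$. Suppose that $\mathcal M$ is described, within its affine hull, by inequalities with integer normals of length at most $L$. For $w_0=0$, $\varepsilon=0$ and $\mu$ as in Proposition 1,*

$$\mathbb E\,C(\mu)\le1760\,L^3d^7\,(1+\sqrt d/\sigma).$$

*Proof.* A proper face $E$ is obtained by making at most $d$ of the inequalities tight. Their sum has a normal of length at most $dL$. By integrality, its slack is at least $1$ on $V\setminus E$. Hence $\Phi\ge1/(dL)$. Since $B=D\le\sqrt d$, Corollary 2 gives the claim. □

This covers two standard families.

- If the features are the state indicators of the nodes and edges of a tree, or of the cliques of a junction tree, then $\mathcal M$ is given by linear equations and nonnegativity [16]. Thus $L=1$, for any number of labels.
- For binary labels with boundary features $\mathbb I[y_i\ne y_j]$ on a graph with no $K_5$ minor, $\mathcal M$ is given by inequalities with coefficients $0,\pm1$ [3]. Thus $L\le\sqrt d$. This includes planar graphs. Adding the unary features $\mathbb I[y_i=1]$ amounts to adding a node joined to all others, so the bound persists with these features on graphs with no $K_4$ minor.

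For an arbitrary label graph, Cramer's rule gives only $L\le d^{O(d)}$. The expected constant is then at most $d^{O(d)}(1+1/\sigma)$, compared with the worst-case bound $d^{O(d^2)}$ from Proposition 3.

## 4. Sharpness of the Tail

The last factor in (2) is needed even for exact herding started at zero.

**Proposition 5.** *Let $k\ge1$ and $g\ge1000k^2$ be integers, and take $w_0=0$ and $\varepsilon=0$. There are a feature set in dimension $d=3k+3$ with $\kappa\le g^9$ and a point $\mu_0$ such that, for $\mu\sim\mathcal N(\mu_0,D^2I)$,*

$$\Pr\big[\mu\notin\mathcal M\ \text{ and }\ C(\mu)\ge Dg^{k-4}\big]>g^{-186k^2}.$$

The construction, which uses real-valued features, is in Appendix C.

For $\delta=g^{-186k^2}$, the square root in (2) is at most $44k\log g$. Letting $k\to\infty$ shows that the coefficient $2$ cannot be replaced by any number below $1/44$, even if $C_0/B$ is replaced by another polynomial in $d$, $\kappa$ and $D/\sigma$. Similarly, for $q=372k$ we get $(\mathbb E\,C^q)^{1/q}\ge Dg^{k/2-4}$. The degree of the polynomial in Corollary 2 must therefore grow linearly with $q$.

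## 5. Conclusion

For noisy input marginals, herding reaches the projection at rate $1/T$ with a polynomial constant, and the log-normal form of the tail is the best possible over all polytopes. We have not optimized the degree of the polynomial. The bound depends on $\kappa$, and we do not claim a bound polynomial in $d$ alone for arbitrary loopy graphs.

## A. Proof of Proposition 3

We need two properties of the facial distance. The first is a dual form of the pyramidal width inequality of [11, 12].

**Lemma 6.** *Let $F$ be a face, possibly $\mathcal M$, and let $\emptyset\ne S\subseteq V\cap F$. Suppose $\langle z,x-s\rangle\le\tau$ for all $x\in F$ and $s\in S$. Then there is a vector $\xi$ with $\|\xi-z\|\le\tau/\Phi$ such that every point of $S$ maximizes $\langle\xi,\cdot\rangle$ over $F$.*

*Proof.* The polytope $K=F-\operatorname{conv}S$ contains $0$. Let $a$ be the projection of $z$ onto the cone generated by $K$, and put $\xi=z-a$. Then $\langle\xi,\cdot\rangle\le0$ on $K$, and $\langle z,a\rangle=\|a\|^2$. It remains to bound $\|a\|$, so assume $a\ne0$.

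Let $\lambda>0$ be maximal with $\lambda a\in K$, and write $\lambda a=x-b$ with $x\in F$ and $b\in\operatorname{conv}S$. By maximality, one of the finitely many inequalities describing $K$ is tight at $\lambda a$ and has a normal $c$ with $\langle c,a\rangle>0$. So $x$ maximizes $\langle c,\cdot\rangle$ over $F$, the point $b$ minimizes it over $\operatorname{conv}S$, and $\langle c,x\rangle>\langle c,b\rangle$.

Let $E$ be the face of $F$ on which the maximum is attained. Then $x\in E$ and $b\in\operatorname{conv}(V\setminus E)$, so $\lambda\|a\|\ge\Phi$. Also $\lambda\|a\|^2=\langle z,x-b\rangle\le\tau$. Hence $\|a\|\le\tau/\Phi$. □

**Lemma 7.** *For each nonempty face $F$ there is a vector $u$ with $\|u\|\le1$ such that $\langle u,\cdot\rangle$ is constant on $F$, and $\langle u,x-v\rangle\ge\Phi$ for all $x\in F$ and $v\in V\setminus F$.*

*Proof.* For $F=\mathcal M$ take $u=0$. Otherwise let $x\in\operatorname{aff}F$ and $b\in\operatorname{conv}(V\setminus F)$ be a closest pair, at distance $\gamma>0$, and put $u=(x-b)/\gamma$. Then $\langle u,\cdot\rangle$ is constant on $\operatorname{aff}F$, and $\langle u,x-v\rangle\ge\gamma$ on $V\setminus F$. Equality holds at the points used in a convex representation of $b$.

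Let $S$ consist of these points and $V\cap F$. Apply Lemma 6 to the face $\mathcal M$ with $z=u$ and $\tau=\gamma$. The resulting functional $\langle\xi,\cdot\rangle$ is constant on $S$, so $\xi\perp x-b$. Therefore $1\le\|\xi-u\|\le\gamma/\Phi$. □

*Proof of Proposition 3.* As in [6], we subtract the drift $t(\mu-p)$ from the weights. We then look for a gap between geometrically growing scales, a device also used in [8, 14]. With $u$ from Lemma 7, put

$$\tau_j=\frac{2BD}{\rho}(4\kappa)^j,\qquad\alpha=\frac{3\kappa\tau_k}{\Phi},\qquad z_t=w_t-t(\mu-p)-\alpha u.$$

Then $z_t-z_{t-1}=p-v_t$, which has norm at most $D$. The point $p$ maximizes $\langle\mu-p,\cdot\rangle$ over $\mathcal M$. It lies in the relative interior of $F$, so every point of $F$ is a maximizer. Together with (1) and Lemma 7, this gives

$$\langle z_{t-1},v_t-x\rangle\ \ge\ -\varepsilon+3\kappa\tau_k\,\mathbb I[v_t\notin F]\qquad\text{for all }x\in F. \tag{4}$$

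Call $T\ge1$ a *record* if $\|z_T\|>\|z_t\|$ for all $t<T$. Fix a record, and define the affine function

$$\Gamma(v)=\max_{x\in F}\langle z_{T-1},x-v\rangle,$$

which is nonnegative on $F$. Expanding $\|z_T\|^2>\|z_{T-1}\|^2$ gives $\langle z_{T-1},v_T-p\rangle<D^2/2$. By (4), $\Gamma(p)\le\varepsilon+D^2/2\le2BD$.

Let $S_j=\{v\in V\cap F:\Gamma(v)\le\tau_j\}$. Every point of weight at least $\rho$ in the representation of $p$ belongs to $S_0$, so $\dim\operatorname{aff}S_0\ge m-k$. For $k=m$ this needs no hypothesis, since $S_0$ contains a maximizer. Consequently $\operatorname{aff}S_j=\operatorname{aff}S_{j+1}$ for some $j\le k$.

Lemma 6 gives $\xi$ with $\|\xi-z_{T-1}\|\le\tau_j/\Phi$ such that every point of $S_j$ maximizes $\langle\xi,\cdot\rangle$ over $F$. The affine hulls agree, so every point of $S_{j+1}$ is a maximizer too. Put $r=\tau_j/\Phi+D$, so that $\|z_T-\xi\|\le r$. We claim that

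$$\|z_{t-1}-\xi\|\le r+D\quad\Longrightarrow\quad\langle\xi,z_t\rangle\le\langle\xi,z_{t-1}\rangle. \tag{5}$$

We must show $\langle\xi,v_t-p\rangle\ge0$. Note that $\varepsilon+2D^2\le3BD\le2\kappa\tau_0$.

If $v_t\in F$, we use (4) and $\|z_{t-1}-z_{T-1}\|\le2\tau_j/\Phi+2D$ to get

$$\Gamma(v_t)\le\varepsilon+2\kappa\tau_j+2D^2\le\tau_{j+1}.$$

So $v_t\in S_{j+1}$, and $v_t$ maximizes $\langle\xi,\cdot\rangle$ over $F$. If $v_t\notin F$, then (4) with $x=p$ gives

$$\langle\xi,v_t-p\rangle\ge3\kappa\tau_k-\varepsilon-\kappa\tau_j-2D^2\ge0.$$

This proves (5).

Suppose that $\|z_t-\xi\|>r$ for some $t<T$, and take the last such $t$. Then $z_t,\ldots,z_{T-1}$ all lie within $r+D$ of $\xi$. By (5),

$$\|z_T\|^2-\|z_t\|^2=\|z_T-\xi\|^2-\|z_t-\xi\|^2+2\langle\xi,z_T-z_t\rangle<0,$$

which is impossible at a record. Hence $\|z_0-\xi\|\le r$, and $\|z_T-z_0\|\le2r\le3\tau_k/\Phi$.

This holds at every record, so $\|z_t\|\le\|z_0\|+3\tau_k/\Phi$ for all $t$. Finally, using $2B\le\tau_k/\Phi$,

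$$\Big\|\sum_{s=1}^t(v_s-p)\Big\|=\|z_t-z_0\|\le2B+2\alpha+\frac{3\tau_k}{\Phi}\le\frac{10\kappa\tau_k}{\Phi}.$$

The last expression is the right side of (3). □

## B. Proof of Proposition 1

*Proof.* The function $C$ is Borel, since each finite sequence in $V$ satisfies (1) on a closed set of inputs. We prove that for every integer $k\ge0$ and every $x\ge1$,

$$\Pr\big[C(\mu)>C_0(4\kappa)^kx\big]\le x^{-(k+1)}. \tag{6}$$

We use the decomposition of space that underlies Steiner's formula. Triangulate each face $F$ using its vertices, and let $N_F$ be its normal cone. For each simplex $\Delta$ of dimension $m=\dim F$ in this triangulation, form the *cell* $\operatorname{relint}\Delta+N_F$. The cells are disjoint and cover $\mathbb R^d$ up to a null set. In a cell, $\mu=p+n$ with $p=p(\mu)\in\Delta$ and $n\in N_F$. The two factors are orthogonal, so Lebesgue measure is their product measure.

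Let $\lambda_0,\ldots,\lambda_m$ be the barycentric coordinates of $p$ in $\Delta$. Put

$$q=k+1,\qquad\eta=\frac1{2d(1+D/\sigma)},\qquad\rho=\frac1{11d^2(1+D/\sigma)\,x}\le\eta.$$

Call $\mu$ *bad* if $m\ge q$ and at least $q$ of its coordinates are smaller than $\rho$. If a point of a cell is not bad, Proposition 3 gives

$$C(\mu)\le20B\kappa^2(4\kappa)^k/\rho=C_0(4\kappa)^kx,$$

where its last assertion is used when $m\le k$. It remains to bound the probability of the bad set, and we may assume $q\le d$.

Fix a cell $\Omega$ with $m\ge q$ and a set $I$ of $q$ indices. Let $\Omega_I$ be the part of $\Omega$ where $\lambda_i<\rho$ for all $i\in I$. Define $\Theta:\Omega_I\to\Omega$ by keeping $n$ fixed and setting

$$\lambda_i'=\frac\eta\rho\lambda_i\quad(i\in I),\qquad\lambda_j'=\frac{1-\sum_{i\in I}\lambda_i'}{1-\sum_{i\in I}\lambda_i}\,\lambda_j\quad(j\notin I).$$

Since $q\eta\le1/2$, this map is well defined and injective. Omit one coordinate outside $I$. The Jacobian matrix is then block triangular, with determinant at least

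$$(\eta/\rho)^q(1-q\eta)^{m-q}\ge(\eta/\rho)^qe^{-2dq\eta}.$$

The map transfers barycentric mass at most $q\eta$. It therefore moves a point by at most $a\sigma$, where $a=q\eta D/\sigma\le1/2$. So the Gaussian density $\varphi$ satisfies

$$\varphi(\mu)\le\varphi(\Theta\mu)\,e^{a\|\Theta\mu-\mu_0\|/\sigma}.$$

A change of variables gives

$$\Pr[\Omega_I]\le(\rho/\eta)^qe^{2dq\eta}\int_\Omega\varphi(\nu)\,e^{a\|\nu-\mu_0\|/\sigma}\,d\nu.$$

For a standard Gaussian vector $G$,

$$\mathbb E\,e^{a\|G\|}\le\big(\mathbb E\,e^{a|G_1|}\big)^d\le\big((1+a)e^{a^2/2}\big)^d\le e^{2da}.$$

Each cell has at most $(2d)^q$ sets $I$, and $2dq\eta+2da=q$. Summing over the disjoint cells yields

$$\Pr[\mu\text{ is bad}]\le(2ed\rho/\eta)^q=\big(4e/(11x)\big)^q\le x^{-q}.$$

This proves (6). To obtain (2), take $k=\big\lfloor\sqrt{\log(1/\delta)/\log(4\kappa)}\big\rfloor$ and $x=\delta^{-1/(k+1)}$. Each of $(4\kappa)^k$ and $x$ is then at most $\exp\sqrt{\log(4\kappa)\log(1/\delta)}$. □

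For Corollary 2, use (6) with $k$ equal to the order $q$ of the moment. Integrating the tail shows that the $q$-th moment of $C(\mu)/(C_0(4\kappa)^q)$ is at most $1+q\le2^q$.

## C. Proof of Proposition 5

The labels are $3k+2$ bits. *Clock* and *gate* bits produce a signal that switches on and off at $k$ time scales. Each of $k$ pairs of *pump* bits converts an oscillation into a slower signal that is $g$ times larger. The pumps are modeled on the classical diode–capacitor voltage multiplier. The growth caused by a single pair of nearly opposite vectors also appears in [7, Lemma 4].

**The features.** Put

$$\eta=1/g,\quad Q=g^6,\quad P_i=Q^{2i+1},\quad\ell_j=Q^{-2j-2},\quad\nu_1=\frac1{2k-1/2},\quad\nu_2=\frac{\nu_1}2.$$

Take an orthonormal basis $X_0,\ldots,X_k,H_0,\ldots,H_{k-1},U_1,U_2,Z_1,\ldots,Z_k$. Each bit has a vector $a$ and a rate $r_a\in(0,1)$:

| Bit | Vector | Rate |
|---|---|---|
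| clock $i$, $1\le i\le k$ | $g^5Z_i+g^4(\nu_1U_1+\nu_2U_2)$ | $1/P_i$ |
| gate 1 | $g^4U_1+g^3X_0$ | $1/2$ |
| gate 2 | $g^4U_2-g^3X_0$ | $1/2$ |
| pump $(j,\pm)$, $0\le j<k$ | $\pm(X_j/g-H_j)-X_{j+1}/(2g^2)$ | $g^{j+6}\ell_j$ |

Let $\psi(\mathbf y)=\sum_ay_aa$ with $y_a\in\{0,1\}$, and let $\mu_0=\sum_ar_aa\in\mathcal M$. Each vector has norm at most $2g^5$, so $1\le D\le g^6$.

Suppose $\|\sum_ac_aa\|\le1$. Reading the coordinates $Z,U,H,X$ in that order gives $|c_a|\le3g^2$ for all $a$, hence $\|c\|_1\le g^3$. Thus $\mathcal M$ is an injective linear image of a cube. A proper face of a cube has $\ell_1$-distance at least $1$ from the hull of the remaining vertices. Therefore $\Phi\ge g^{-3}$ and $\kappa\le g^9$.

We will prove $C(\mu)\ge Dg^{k-4}$ whenever $\|\mu-\mu_0\|\le R=g^{-12k-12}$. This ball contains a cube of half-width $R/\sqrt d$, so its probability is at least

$$\big(R/(2\sqrt d\,D)\big)^d>g^{-(12k+19)(3k+3)}\ge g^{-186k^2}.$$

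Also $\mu\notin\mathcal M$ almost surely, because $\dim\mathcal M=d-1$. Fix $\mu$ in the ball and any run. All times below are integers in $[0,P_k]$.

**The scores.** A bit *fires* when it takes the value $1$. Write

$$e_t=t\mu_0-\sum_{s\le t}v_s=\sum_ac_a(t)\,a.$$

Each counter $c_a$ starts at $0$, gains $r_a$ at every step, and loses $1$ when its bit fires. Call the clock counters $c_i$, the gate counters $f_1,f_2$, and the pump counters $c_j^\pm$. Define

$$S=-\sum_ic_i,\qquad h_j=c_j^--c_j^+,\qquad m_j=\frac{(1+g^{-2})h_j}{g^{j+2}},$$

$$b_0=f_1-f_2,\qquad b_{j+1}=-\frac{c_j^++c_j^-}{2g^{j+6}},$$

and put $h_k=0$. The $X_j$-coordinate of $e_t$ is $x_j=g^{j+3}b_j-h_j/g$. After division by $g^{10}$, $g^8$ and $g^{j+2}$ respectively, the scores $\langle e_t,a\rangle$ split as follows:

| Bit | Main term | Remainder |
|---|---|---|
| clock $i$ | $c_i$ | $g^{-2}\sum_n\nu_n(f_n-\nu_nS)$ |
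| gate $n$ | $f_n-\nu_nS$ | $\pm x_0/g^5$ |
| pump $(j,\pm)$ | $\pm(b_j-m_j)-b_{j+1}/2$ | $h_{j+1}/(2g^{j+5})$ |

A bit fires at the next step if $\langle w_t,a\rangle>0$, and it does not fire if $\langle w_t,a\rangle<0$. Since $w_t=e_t+t(\mu-\mu_0)$, replacing $e_t$ by $w_t$ changes each normalized score by at most $g^{-2}$. The remainders have absolute value at most $2g^{-2}$ whenever

$$|f_n|\le1,\qquad|\nu_nS|\le1,\qquad|b_0|\le1,\qquad|m_j|\le4. \tag{7}$$

So (7) makes the next step *regular*, meaning that each bit fires if its main term exceeds $\eta$ and does not fire if its main term is below $-\eta$. Below we derive (7) at each time from the regularity of the preceding steps. By induction, all steps are regular.

**Clocks and gates.** Regularity keeps $c_i\in[-1-\eta,2\eta]$. Let $\theta_i$ be the fractional part of $t/P_i$. Since $c_i\equiv\theta_i\pmod1$, we have $c_i=\theta_i-1$ whenever $2\eta<\theta_i<1-\eta$.

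Call clock $i$ *on* if $\theta_i\in[\frac1{16k},\frac1{8k}]$, and *off* if $\theta_i\in[\frac12,\frac34]$. Then:

- $-\frac18\le S\le k+\frac18$ always, so $\nu_1S\in[-\frac1{12},\frac34]$;
- $S\ge k-\frac18$ if all clocks are on;
- $\frac18\le S\le k-\frac38$ if some clock is off.

A gate counter therefore moves from $1$ to $\frac12$ and from $-\frac12$ to $0$. From $0$ it moves to $\pm\frac12$, and it moves to $\frac12$ if $S\ge\frac18$. From $\frac12$, the counter $f_2$ always moves to $0$, while $f_1$ moves to $0$ or $1$. Since $\nu_1(k-\frac14)=\frac12$, the counter $f_1$ moves from $\frac12$ to $0$ if some clock is off, and to $1$ if all clocks are on.

This proves the first three bounds in (7). It also shows that $b_0=0$ one step after any time at which a clock is off. While all clocks are on, $b_0$ alternates between $0$ and $1$ after the first two steps.

**Pumps.** A firing of $(j,\pm)$ moves $m_j$ by $\pm s_j$ and raises $b_{j+1}$ by $\gamma s_j$, where

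$$s_j=(1+g^{-2})g^{-j-2},\qquad\gamma=1/(2g^4+2g^2).$$

In addition, $b_{j+1}$ loses $\ell_j$ at every step. We have $2s_j\le\eta$, $9\gamma\le\eta$ and $\ell_j\le\gamma s_j$.

**Lemma 8.** *As long as the steps are regular and $|b_j|\le3$, we have $b_{j+1}\ge-3\eta$ and $|m_j|\le4$. If moreover $b_j$ stays in an interval of length $W$ during $[t_0,t]$, then*

$$b_{j+1}(t)\le\max\{W+3\eta,\ b_{j+1}(t_0)-(t-t_0)\ell_j\}+\eta. \tag{8}$$

*Proof.* The two main terms sum to $-b_{j+1}$. If $b_{j+1}<-2\eta$, one of the bits fires and $b_{j+1}$ does not decrease. This gives $b_{j+1}\ge-3\eta$.

The plus bit can fire only if $m_j\le b_j-b_{j+1}/2+\eta$. The minus bit can fire only if $m_j\ge b_j+b_{j+1}/2-\eta$. This gives $|m_j|\le4$.

For (8), we may assume that the interval lies in $[-3,3]$. Let $c$ be its midpoint. While $b_{j+1}>W+3\eta$, the plus bit requires $m_j<c-\eta/2$ and the minus bit requires $m_j>c+\eta/2$. Each firing then moves $m_j$ toward $c$ without passing it, so $b_{j+1}+\gamma|m_j-c|$ decreases by $\ell_j$ per step. We always have $|m_j-c|\le7$, and one step raises $b_{j+1}$ by at most $2\gamma$.

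If $b_{j+1}(t)\le W+3\eta$ there is nothing to prove. Otherwise apply the decrease from just after the last time in $[t_0,t]$ at which $b_{j+1}\le W+3\eta$, or from $t_0$ if there is no such time. Since $9\gamma\le\eta$, this gives (8). □

Starting from $|b_0|\le1$ and taking $t_0=0$, the lemma gives $-3\eta\le b_j\le2+7j\eta\le3$ for $j=1,\ldots,k$ in turn. It also gives the last bound in (7), which completes the induction on regularity.

Put $A_j=1-10j^2\eta\ge0.99$. We prove two statements for $1\le j\le k$.

* **Low$(j)$.** If a clock is off throughout $[t-5/\ell_{j-1},t]$, then $b_j(t)\le7j\eta$.
* **High$(j)$.** If clocks $j,\ldots,k$ are on throughout an interval of length $1/\ell_{j-1}$, then $b_j\ge A_j$ at some time in that interval.

For Low$(j)$, apply (8) to pump $j-1$ with $t_0=t-4/\ell_{j-1}$. For $j=1$ we can take $W=0$. For $j>1$, Low$(j-1)$ allows $W=(7(j-1)+3)\eta$, because $5/\ell_{j-2}\le1/\ell_{j-1}$.

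For High$(1)$, suppose $b_1<A_1$ throughout the interval. Once $b_0$ alternates, pump $0$ fires in any two consecutive steps. Otherwise the same value of $m_0$ would satisfy both $1-m_0\le A_1/2+\eta$ and $m_0\le A_1/2+\eta$, which is impossible. So there are at least $Q^2/3$ firings. They raise $b_1$ by at least $g^6/6$, while its total loss is $1$. This contradicts the bounds on $b_1$.

Now assume High$(j)$, and suppose $b_{j+1}<A_{j+1}$ throughout an interval as in High$(j+1)$. Its length is $QP_j$, so it contains at least $Q-1$ full periods of clock $j$. Since $1/\ell_{j-1}=P_j/Q$, each period contains two stretches:

1. By High$(j)$, $b_j$ reaches $A_j$ while clock $j$ is on. It then stays at least $A_j-\eta$ for $\eta/\ell_{j-1}=g^{12j-1}$ steps.
2. By Low$(j)$, $b_j\le7j\eta$ while $\theta_j\in[\frac58,\frac34]$.

Both stretches are longer than $9/s_j$. At some time in the first, $m_j\ge A_j-A_{j+1}/2-2\eta$. Otherwise the plus bit alone would fire at every step of that stretch, contradicting $|m_j|\le4$. In the same way, $m_j\le A_{j+1}/2+(7j+1)\eta$ at some time in the second. In each period, $m_j$ therefore moves by at least

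$$A_j-A_{j+1}-(7j+3)\eta\ge\eta.$$

Over the whole interval, firings raise $b_{j+1}$ by at least $(Q-1)\gamma\eta\ge g/8$, while its total loss is $1$. This contradiction proves High$(j+1)$.

Finally, apply High$(k)$ during the first period of clock $k$. There is a time $T\le P_k$ with $b_k(T)\ge\frac12$, and so $\|e_T\|\ge x_k(T)\ge g^{k+3}/2$. Projection is nonexpansive, so $\|p(\mu)-\mu_0\|\le R$. Hence

$$C(\mu)\ge\|e_T\|-TR\ge g^{k+2}\ge Dg^{k-4}.\qquad\square$$
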